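\documentclass[11pt,letterpaper]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{array}
\usepackage{tikz}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem*{main}{Main Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\title{On the Complexity of Embedding Oversubscribed $2$-Stars:\\ Simpler Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A virtual network describes the bandwidth that the parts of a distributed application need between each other.
The Virtual Network Embedding (VNE) problem asks how to place and route it on a physical network, within the link capacities and at low cost.
Pankratov, Aksenov, and Schmid studied the version in which the placement is a bijection and each virtual edge follows one path.
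They showed that embedding an oversubscribed $2$-star is NP-complete on general networks and polynomial on trees.

We give a simpler proof of this theorem in the same model.
Hardness with capacities alone, even on bipartite networks, follows from Independent Set: we subdivide the input graph and add one hub with pendant nodes.
Hardness with unit costs alone follows from Vertex Cover on the same nodes.
On trees, a closed formula for the load of a link leads to a dynamic program with one counter and one bit, which takes $O(n^2)$ arithmetic operations.
\end{abstract}

\section{Introduction}

A cloud application runs predictably only if it can count on the network between its machines.
A tenant therefore requests a virtual network (VN), and the provider has to realize it on a physical network (PN).
This is the virtual network embedding (VNE) problem.
It is NP-complete in general~\cite{RS20}, which raises the question of which topologies make it tractable.

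We work in the formulation of Pankratov, Aksenov, and Schmid~\cite{PAS23}, where every physical node hosts exactly one virtual vertex.
It has three variants: wVNE bounds the routing cost, cVNE imposes link capacities, and wcVNE does both.

Three earlier works are closest to ours.
Ballani et al.~\cite{BCKR11} proposed the star and the oversubscribed $2$-star as abstractions of tenant requests.
Rost et al.~\cite{RFS15} showed how to embed a uniform star on any PN in polynomial time.
Pankratov et al.~\cite{PAS23} classified many pairs of topologies, and singled out their result on the oversubscribed $2$-star.
That result is the subject of this paper.

\begin{main}[{\cite[Theorems 7 and 10, Section 4.2]{PAS23}}]
Let the VN be an oversubscribed $2$-star with as many vertices as the PN has nodes. Then:
\begin{enumerate}
    \item[(a)] wVNE is NP-complete, even on a uniform PN;
    \item[(b)] cVNE is NP-complete, even on a bipartite PN;
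    \item[(c)] on a tree PN, wcVNE is in P, and hence so are wVNE and cVNE.
\end{enumerate}
\end{main}

\begin{table}[ht]
\centering
\caption{The two proofs of the Main Theorem.}\label{tab:compare}
\smallskip
\begin{tabular}{|l|>{\raggedright\arraybackslash}p{6.3cm}|>{\raggedright\arraybackslash}p{6.3cm}|}
\hline
Part & Proof in \cite{PAS23} & Proof in this paper \\
\hline
(a) & Omitted as similar to (b)
    & Vertex Cover; a subdivided graph and a clique (Theorem~\ref{th:w}) \\
\hline
(b) & 3-Dimensional Matching; conflict nodes, nodes that equalize degrees, filler subtrees in the PN, filler groups in the VN
    & Independent Set; a subdivided graph and a star (Theorem~\ref{th:c}) \\
\hline
(c) & Three counters per subtree; one run for each position of the root
    & One counter and one bit per subtree; a single run (Theorem~\ref{th:tree}) \\
\hline
\end{tabular}
\end{table}

\subsection{Contributions}

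We prove all three parts; see Table~\ref{tab:compare}.
The only outside facts that these proofs use are the NP-completeness of Vertex Cover and of Independent Set.

The main simplification is in (b).
We keep one idea of~\cite{PAS23}: two group centers that each exhaust the capacity around them cannot share a neighbor of degree two.
The new step is to give the link from a hub to a vertex $v$ the capacity $2s-d(v)$, where $s$ is the group size and $d(v)$ is the degree of $v$ in the input graph.
This has two effects.
All vertices of the input graph get the same total capacity, so their degrees need not be equalized.
Also, a center can send its surplus leaves through the hub to whichever nodes are still empty, so no filler groups are needed to obtain a bijection.
The argument that separates filler groups from the others disappears with them.

In (c), we show that once the positions of the root and the centers are fixed, one distribution of the leaves is the best for all links at once.
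The algorithm thus has no need to track leaves.

The abstract of~\cite{PAS23} contrasts (c) with the hardness of embedding an arbitrary $2$-star on a tree.
For completeness we prove this as well (Theorem~\ref{th:arbitrary}).
That reduction is theirs, adjusted so that one instance serves both wVNE and cVNE.
We do not revisit their results on other topologies.

\subsection{Model and Problem}

The VN and the PN are connected undirected graphs of the same order $n$.
We speak of \emph{vertices} and \emph{edges} in the VN, and of \emph{nodes} and \emph{links} in the PN.
Each edge has a nonnegative integer \emph{demand}.
Each link $e$ has a nonnegative integer \emph{capacity} $c_e$ and a nonnegative rational \emph{cost} $t_e$.

\begin{definition}
An \emph{embedding} places the vertices bijectively on the nodes and routes every edge along a simple path between the nodes that host its ends.
The \emph{load} of a link is the total demand of the edges routed over it.
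The \emph{cost} of the embedding is $\sum_e t_e\cdot\mathrm{load}(e)$, summed over all links.
\end{definition}

\begin{problem}[Virtual Network Embedding (wcVNE)]
Given a VN, a PN, and a bound $\theta$, decide whether some embedding has load at most $c_e$ on every link $e$ and cost at most $\theta$.
\end{problem}

Dropping the capacities gives wVNE, and dropping the cost bound gives cVNE.
An embedding is a certificate, so all three problems are in NP.

\paragraph{Topologies}
A PN is \emph{uniform} if all its links have cost $1$.
A \emph{$2$-star} is a rooted tree of depth two.
The \emph{oversubscribed $2$-star} $O(k,s,b)$ has a \emph{root} with $k$ children, called \emph{centers}, each of which has $s$ \emph{leaves}.
A center and its leaves form a \emph{group}.
Edges within a group have demand $1$.
Edges at the root have demand $b=s/o$, where $o$ is the \emph{oversubscription factor}.
Thus $n=1+k(s+1)$.

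\paragraph{The common part of the two reductions}
The reductions for (a) and (b) start from a simple graph $H=(V,E)$ and an integer $k$ with $3\le k\le |V|$.
Let $d(v)$ be the degree of $v$ in $H$, and put
\[
s=|V|+|E|.
\]
The VN is $O(k,s,s)$, so $o=1$, as in the reduction of~\cite{PAS23}.
The node set of the PN is the disjoint union $\{r\}\cup V\cup E\cup P$, where $P$ consists of $k(s+1)-s$ padding nodes.
The two networks then have the same order.
We link each node $e=uv\in E$ to $u$ and to $v$; that is, we subdivide $H$.
It remains to add links within $\{r\}\cup V\cup P$: a clique for (a), and a star for (b).
Both constructions take polynomial time.

\paragraph{Roadmap}
Sections~\ref{sec:w}, \ref{sec:c}, and~\ref{sec:wc} prove (a), (b), and (c), respectively.
Section~\ref{sec:related} covers related work, and Section~\ref{sec:conclusion} concludes.

\section{VNE with weights only}\label{sec:w}

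We use the following NP-complete problem~\cite{Karp72,GJ79}.
The restriction on $k$, here and in the next section, excludes only instances that are solvable in polynomial time.

\begin{problem}[Vertex Cover]
Given $H=(V,E)$ and $3\le k\le|V|$, decide whether some set of at most $k$ vertices contains an end of every edge.
\end{problem}

\begin{theorem}\label{th:w}
wVNE of an oversubscribed $2$-star VN on a uniform PN is NP-complete.
\end{theorem}

\begin{proof}
Make $\{r\}\cup V\cup P$ a clique, give all links cost $1$, and let $\theta=2ks$ be the total demand of the VN.
An embedding has cost at most $\theta$ exactly when it routes every edge along a single link.
We show that $H$ has a vertex cover of size at most $k$ if and only if such an embedding exists.

$\Rightarrow$:
Extend the cover to exactly $k$ vertices, place the centers on them, and place the root on $r$.
On each node $e\in E$, place a leaf of a center that sits on an end of $e$.
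This uses at most $|E|\le s$ leaves of any center.
The nodes that are still empty lie in the clique, so the other leaves can fill them in any order.

$\Leftarrow$:
Every vertex of the VN is a center or is adjacent to one.
So for every $e=uv\in E$, one of the nodes $e,u,v$ hosts a center.
Take the nodes of $V$ that host a center, and one end of each $e\in E$ that hosts a center.
This is a vertex cover of size at most $k$.
\end{proof}

\section{VNE with capacities only}\label{sec:c}

Here we start from another NP-complete problem~\cite{GJ79}.

\begin{problem}[Independent Set]
Given $H=(V,E)$ and $3\le k\le|V|$, decide whether $H$ has $k$ pairwise non-adjacent vertices.
\end{problem}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[nd/.style={circle,draw,minimum size=6.5mm,inner sep=0pt}]
\node[nd] (r) at (0,3) {$r$};
\node[nd] (u) at (-1.5,1.2) {$u$};
\node[nd] (v) at (1.5,1.2) {$v$};
\node[nd] (e) at (0,0) {$e$};
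\node[nd] (p) at (4,3) {$p$};
\draw[very thick] (r) -- node[left=3pt] {$2s-d(u)$} (u);
\draw[very thick] (r) -- node[right=3pt] {$2s-d(v)$} (v);
\draw (u) -- node[below left] {$1$} (e);
\draw (v) -- node[below right] {$1$} (e);
\draw (r) -- node[above] {$1$} (p);
\end{tikzpicture}
\caption{Reducing Independent Set to cVNE: the capacities for one $e=uv\in E$ and one $p\in P$.}
\label{fig:c}
\end{figure}

\begin{theorem}\label{th:c}
cVNE of an oversubscribed $2$-star VN on a bipartite PN is NP-complete.
\end{theorem}

\begin{proof}
Link $r$ to every node of $V\cup P$.
For $v\in V$, give the link $rv$ capacity $2s-d(v)$.
Give all other links capacity $1$ (Figure~\ref{fig:c}).
The PN is bipartite, with sides $\{r\}\cup E$ and $V\cup P$.
We show that $H$ has an independent set of size $k$ if and only if some embedding respects the capacities.

$\Rightarrow$:
Place the root on $r$ and the centers on the independent set $I$.
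For each $v\in I$, place $d(v)$ leaves of its center on the neighbors of $v$ in $E$.
Since $I$ is independent, no node is used twice.
Route the edges placed so far along single links.
Place the other leaves on the empty nodes in any order.
Route each of them from its center to $r$, and then either directly to its node or, if that node is some $e\in E$, through an end of $e$.
This end is not in $I$, because $e$ was still empty.

A link at a node of $E\cup P$ is used only to reach the leaf on that node, so its load is at most $1$.
For $v\in I$, the link $rv$ carries one root edge and $s-d(v)$ leaf edges, so its load is $2s-d(v)$.
For $v\in V\setminus I$, it is used only to reach $v$ and the neighbors of $v$ in $E$.
Its load is then at most $1+d(v)\le 2s-d(v)$, since $d(v)<s$.

$\Leftarrow$:
The total demand at a vertex cannot exceed the total capacity at its host.
The total capacity is exactly $2s$ at a node of $V$, and at most $2$ at a node of $E\cup P$.
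The root has total demand $ks>2s$, so it sits on $r$.
A center has total demand $2s>2$, so it sits on a node of $V$, and \emph{its own edges fill every link at that node}.

Suppose that two centers sit on the ends of some $e=uv\in E$.
The link $ue$ is full and has capacity $1$, so it begins a path from the center on $u$ to one of its leaves.
This path cannot continue along $ev$, which the other center fills.
Hence $e$ hosts a leaf of the center on $u$.
By symmetry it also hosts a leaf of the center on $v$, a contradiction.
So the $k$ centers sit on an independent set of $H$.
\end{proof}

The choice $o=1$ is only a convenience.
For any fixed integer $o\ge1$, round $s$ up to a multiple of $o$, put $b=s/o$, and assume $k\ge o+2$, so that $kb>b+s$.
Both proofs then go through for $O(k,s,b)$, with $b+s$ in place of $2s$ and with total demand $kb$ at the root.

\section{VNE with both weights and capacities}\label{sec:wc}

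\subsection{wcVNE of Oversubscribed $2$-star VN on Tree PN}

Let the VN be $O(k,s,b)$, and let the PN be a tree, hung from an arbitrary node $z$.
Write $T_v$ for the subtree formed by $v$ and its descendants, and $n_v$ for its number of nodes.
For $v\ne z$, let $c_v$ and $t_v$ be the capacity and the cost of the link above $v$.

A \emph{marking} designates one node for the root, $k$ other nodes for the centers, and the rest for the leaves.
It does not say which leaf belongs to which center.
The \emph{type} of a set of nodes is the pair $(x,y)$, where $x$ is its number of centers and $y\in\{0,1\}$ is its number of roots.
Put
\[
L_v(x,y)=b\,|x-ky|+|(s+1)x+y-n_v|.
\]

\begin{lemma}\label{lem:load}
Fix a marking, and let $p_v$ be the type of $T_v$.
Every embedding with this marking has load at least $L_v(p_v)$ on the link above $v$.
One of these embeddings attains equality for all $v\ne z$.
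\end{lemma}

\begin{proof}
Let $p_v=(x,y)$.
An edge uses the link above $v$ exactly when one of its ends is placed inside $T_v$ and the other outside.
The number of such root edges is $x$ if $y=0$, and $k-x$ if $y=1$.
This gives the first term of $L_v$.
Direct all other paths from center to leaf.
Of these, $sx$ start in $T_v$ and $n_v-x-y$ end in $T_v$.
So the number leaving $T_v$ minus the number entering it is $(s+1)x+y-n_v$.
This proves the bound, with equality unless two of these paths use the link in opposite directions.

Now distribute the leaf nodes among the centers, $s$ to each, so as to minimize the total number of links on the center-to-leaf paths.
If two of the paths used a link in opposite directions, exchanging their leaves would save both uses of that link, contrary to minimality.
\end{proof}

\begin{theorem}\label{th:tree}
wcVNE of an oversubscribed $2$-star VN on a tree PN is in P.
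It can be solved with $O(n^2)$ arithmetic operations.
\end{theorem}

\begin{proof}
Let $\varphi_v(p)=t_vL_v(p)$ if $L_v(p)\le c_v$, and $\varphi_v(p)=\infty$ otherwise.
By Lemma~\ref{lem:load}, the least cost of an embedding that respects the capacities is the minimum of $\sum_{v\ne z}\varphi_v(p_v)$ over all markings.
The value $\infty$ means that there is no such embedding.

We compute a table $D_v$, indexed by types, for each node $v$ from the bottom up.
Initially $D_v$ is $0$ at $(0,0)$, $(1,0)$, and $(0,1)$, which are the three ways to mark $v$, and $\infty$ elsewhere.
For each child $u$ of $v$ in turn, replace $D_v$ by the table
\[
p\ \longmapsto\ \min_{q+q'=p}\bigl(D_v(q)+D_u(q')+\varphi_u(q')\bigr).
\]
Let $A$ consist of $v$ and the subtrees of the children handled so far.
A way to mark $A\cup T_u$ is a way to mark $A$ together with a way to mark $T_u$.
Their types add, and the only link between them is the one above $u$.
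By induction, $D_v(p)$ is therefore the minimum of $\sum_{w\in A\setminus\{v\}}\varphi_w(p_w)$ over the ways to mark $A$ with type $p$.
The optimum is the final value of $D_z(k,1)$.

One update takes $O(|A|\cdot|T_u|)$ operations.
Any two nodes are brought together by exactly one update, so the total is $O(n^2)$.
Each finite entry is a sum of fewer than $n$ values of the functions $\varphi_w$, and so has polynomial length.
\end{proof}

This completes the proof of the Main Theorem.

\subsection{VNE of Arbitrary $2$-star VN on Tree PN}

Theorem~\ref{th:tree} does not extend to all $2$-stars unless P${}={}$NP.
The reduction below adapts that of~\cite[Theorem~6]{PAS23} and, like it, uses edges of demand $0$.
It starts from a problem that is NP-complete even with numbers in unary~\cite{GJ79}.

\begin{problem}[Bin Packing]
Given positive integers $a_1,\dots,a_m$, $B$, and $K$, decide whether the items $a_i$ can be split into $K$ bins, each of sum at most $B$.
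\end{problem}

\begin{theorem}[\cite{PAS23}]\label{th:arbitrary}
wVNE and cVNE of a $2$-star VN with arbitrary nonnegative demands are NP-complete on a uniform $2$-star PN.
\end{theorem}

\begin{proof}
We may assume $\sum a_i\le KB$, and then $\sum a_i=KB$ by adding items of size $1$.
By adding bins and equally many items of size $B$, we may also assume $K>B+1$.
Put $M=2KB$.

The PN has a node $r$ with $K$ \emph{branches}, each a child of $r$ with $B$ leaves.
All links have cost $1$ and capacity $M$.
In the VN, the root has $K$ \emph{heavy} children, joined to it with demand $M$.
For each $i$ there is also a star on $a_i$ vertices with unit demands, whose center is joined to the root with demand $0$.
These stars have $KB-m$ edges in total.
Put $\theta=KM+2(KB-m)<(K+1)M$.

$\Rightarrow$:
Given a packing, place the root on $r$, the heavy children on the children of $r$, and the stars of the $j$-th bin on the leaves of the $j$-th branch.
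This respects the capacities and costs $\theta$.

$\Leftarrow$:
It suffices to show that each branch hosts one heavy child and that no star meets two branches, with the root on $r$.
The branches then give a packing.

Suppose that the capacities are respected.
The root has total demand $KM>(B+1)M$, so it sits on $r$, and its heavy edges fill all $K$ links at $r$.
Thus each branch hosts one heavy child, and no star edge leaves a branch.

Suppose instead that the cost is at most $\theta$.
Then every heavy edge uses a single link.
Since only $r$ has degree at least $K$, the root sits on $r$ and the heavy children sit on its children.
The stars occupy the leaves of the PN, so a star edge costs $2$ within a branch and $4$ otherwise.
The bound $\theta$ allows only the former.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Hardness of general VNE}
Amaldi et al.~\cite{ACKT16} reduced Independent Set to a version of VNE in which a most profitable subset of many requests is to be embedded.
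Rost and Schmid~\cite{RS20} established NP-completeness for a range of capacity, placement, routing, and latency constraints.

\paragraph{Restricted topologies}
Figiel et al.~\cite{FKNRSZ21} gave an algorithm for tree PNs that is exponential only in the size of the VN.
After~\cite{PAS23}, Benhamiche et al.~\cite{BFLPS25} studied uniform demands on paths, cycles, wheels, trees, and cliques.
Both~\cite{PAS23} and~\cite{BFLPS25} force a vertex onto a hub by making the hub the only node with enough capacity, as we do in Theorem~\ref{th:c}.
Our nodes $e\in E$ play the role of the conflict nodes $p_u^{ab}$ of~\cite[Theorem~10]{PAS23}.
We know of no earlier proof of the Main Theorem other than the one in~\cite{PAS23}.

\paragraph{Domination and star partitions}
The graph in Theorem~\ref{th:w} is, up to padding, the standard one for showing that Dominating Set is hard on split graphs; see Bertossi~\cite{B84}.
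Partitioning a graph into equal stars is a closely related problem.
It is NP-complete for stars with at least two leaves~\cite{KH83}, and on split graphs for stars with at least three leaves~\cite{BBBCFNW}.
Our proofs do not rely on these results.

\paragraph{Counting on trees}
Expressing the load of a link through the number of objects below it is an established technique.
It appears for virtual clusters in Ballani et al.~\cite{BCKR11}, and together with an assignment of data to machines in Fuerst et al.~\cite{FPS17}.
Benhamiche et al.~\cite{BFLPS25} combine it with an exchange argument to embed cycles on trees.
Lemma~\ref{lem:load} applies this technique to the oversubscribed $2$-star.
The merging of children one at a time is also used in~\cite{PAS23}, and the quadratic bound for such merging is folklore.

\section{Conclusion}\label{sec:conclusion}

We reproved the classification of the oversubscribed $2$-star due to Pankratov, Aksenov, and Schmid.
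Each part comes down to the choice of the nodes that host the centers.
Costs can force these nodes to yield a vertex cover, and capacities can force them to be independent.
On a tree, only their number on each side of a link matters, together with the side on which the root lies.

Our two reductions for the oversubscribed $2$-star use nodes of large degree and groups that grow with the input.
It would be interesting to see what equally short arguments give on datacenter networks of bounded degree.

\end{document}
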